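# The Sample Size of Assumption-Free Relative Tests of Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of relative fit, which use held-out data to decide whether one fitted distribution is closer to the truth than another when both may be wrong. Chakravarti, Balakrishnan and Wasserman (2019) proposed such tests for Gaussian mixture clustering and analyzed them in fixed dimension. We ask how much a better notion of closeness could gain, and we allow any criterion of fit whatsoever. We require finite sample type I error control under every distribution and for every pair of candidates. We require power only when the candidates are separated and the second one is the truth. For Gaussians on $\mathbb R^d$ with identity covariance and means at least $\delta$ apart, where $\delta$ is bounded away from zero, the optimal sample size is of order $1+(d/\delta^4)^{2/7}$. For Gaussians with unrestricted covariance at a fixed Hellinger separation, it is of order $\sqrt d$. Both rates are exact up to constants. At a fixed separation, both lower bounds persist when a Gaussian must be compared, in both directions, with a mixture of two Gaussians. The lower bounds come from cycles of candidates in which each fits significantly better than the next.

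## 1 Introduction

A convenient way to decide whether a cluster should be split is to fit two models on one part of the data and compare the fits on the other part. Chakravarti, Balakrishnan and Wasserman (2019), henceforth CBW, developed this idea under the name RIFT. Given fitted distributions $Q_0$ and $Q_1$ and a fresh sample from $P$, they test
$$H_0:\ D(P,Q_0)\le D(P,Q_1), \tag{1}$$
where $D$ is the Kullback–Leibler or the $\ell_2$ distance. Neither model is assumed to contain $P$. A third version, M-RIFT, applies a sign test to the log-likelihood ratio and is exact in finite samples. Their theory keeps the dimension $d$ fixed, and they close by asking for a better understanding of power when $d$ grows.

One might expect the dimension to play no role in the second stage. Once the models are fitted there are only two candidates, and a bounded number of observations distinguishes two separated distributions in any dimension. A particular $D$ may behave badly, but the analyst is free to choose another. This suggests looking for a criterion whose test is exact under every $P$ and needs a number of observations that does not depend on $d$.

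In this paper we show that no such criterion exists, and we find the best possible dependence on $d$. For Gaussian candidates at a fixed separation, the optimal sample size is of order $d^{2/7}$ when the covariance is the identity, and of order $\sqrt d$ when it is unrestricted. The lower bounds assume nothing about $D$. They use only the fact that a criterion *ranks* the candidates. With too few observations, every test that recognizes a true model also certifies, under some $P$, a chain of improvements that returns to its starting point.

### 1.1 Related Work

Asymptotic tests of relative Kullback–Leibler fit go back to Vuong (1989). Clarke (2007) studied the sign test, and Bounliphone et al. (2016) gave a kernel version. Apart from CBW, the closest work is that of Park, Balakrishnan and Wasserman (2023). They construct finite sample tests of (1) for particular divergences. For the Hellinger and total variation distances they build on the robust tests of Le Cam (1973) and relax the null hypothesis by a constant factor. We keep the exact null and optimize over the criterion.

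The hardness results we know of fix the target of inference. Bahadur and Savage (1956) rule out tests for an unbounded mean. Luo and Barber (2024) give limits for comparing algorithms under a given loss, and Müller, Luo and Barber (2025) give limits for bounding the risk of a model class. In robust estimation, He and Simpson (1993) show that locally linear estimators pay a price in high dimension. These results do not apply to an arbitrary criterion, for which we cannot say in advance which misspecified distributions belong to the null. We are not aware of an earlier lower bound that holds for all criteria and grows with $d$.

Several of our tools are borrowed. Resampling from a random population of much more than $n^2$ points is a standard device in distribution-free inference; see Müller et al. (2025). We also use the second moment method (Ingster and Suslina 2003) and the reflection behind over-relaxation (Adler 1981). The upper bounds use clipping (Huber 1964, 1965) and testing by betting (Waudby-Smith and Ramdas 2024).

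### 1.2 Outline

Section 2 defines the problem and states the results. Section 3 describes the cycles that give the lower bounds, and Section 4 gives tests that attain them. Section 5 lists what remains open. The longer proofs are in the Appendix.

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. Total variation distance is ${\rm TV}$, and $H^2(Q_0,Q_1)=1-\int\sqrt{q_0q_1}$. We set ${\rm clip}_R(y)=\max\{-R,\min\{y,R\}\}$. The positive constants $c$ and $C$ may change from line to line and never depend on $d$ or $n$.

## 2 Setup and Main Results

### 2.1 Criteria and Tests

Fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. Let $\mathcal M$ be a class of candidate distributions on $\mathbb R^d$, in which certain pairs are designated as *separated*. A *criterion* is any real-valued function $D(P,Q)$ of a distribution $P$ on $\mathbb R^d$ and a candidate $Q\in\mathcal M$.

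A *family of tests* with sample size $n\ge1$ assigns to each pair of candidates a function $\phi_{Q_0,Q_1}:(\mathbb R^d)^n\to[0,1]$, jointly measurable in the data and the parameters of the pair. Let
$${\rm Rej}(P;Q_0,Q_1)=\mathbb E_{P^n}\,\phi_{Q_0,Q_1}$$
be the probability of declaring $Q_1$ the better fit. We say that the family is

- *valid* for $D$ if ${\rm Rej}(P;Q_0,Q_1)\le\alpha$ for all $P,Q_0,Q_1$ that satisfy (1);
- *powerful* if ${\rm Rej}(Q_1;Q_0,Q_1)\ge1-\beta$ for all separated pairs.

Validity for every pair corresponds to conditioning on the training data, as CBW do. The power requirement is weak, since it applies only when $Q_1$ is exactly right.

The *optimal sample size* is the smallest $n$ for which some criterion has a valid and powerful family. We denote it by

- $n_{\rm loc}(d,\delta)$ when $\mathcal M=\{N(\mu,I_d):\mu\in\mathbb R^d\}$ and separation means $\|\mu_0-\mu_1\|\ge\delta$;
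- $n_{\rm gen}(d,\epsilon)$ when $\mathcal M$ consists of all nonsingular Gaussians and separation means $H^2(Q_0,Q_1)\ge\epsilon$.

### 2.2 The Optimal Sample Size

**Theorem 1.** *Fix $\delta_0\in(0,1]$. There are constants $c,C$, depending only on $\alpha,\beta,\delta_0$, such that for all $d\ge1$ and $\delta\ge\delta_0$,*
$$c\left\{1+\Big(\frac d{\delta^4}\Big)^{2/7}\right\}\le n_{\rm loc}(d,\delta)\le C\left\{1+\Big(\frac d{\delta^4}\Big)^{2/7}\right\}.$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$. There are constants $c,C$, depending only on $\alpha,\beta,\epsilon$, such that for all $d\ge1$,*
$$c\sqrt d\le n_{\rm gen}(d,\epsilon)\le C\sqrt d.$$

A Gaussian is a degenerate mixture, so the lower bounds already apply when $Q_0$ is a Gaussian and $Q_1$ is a mixture of two Gaussians. They also survive if degenerate mixtures are excluded.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Suppose validity and power are required only for pairs with $H^2\ge\epsilon$ that consist, in either order, of a Gaussian and a non-Gaussian mixture of two Gaussians. Then every criterion needs $n\ge c\sqrt d$. If all component covariances are restricted to be $I_d$, then every criterion needs $n\ge c\,d^{2/7}$. Here $c$ depends only on $\alpha,\beta,\epsilon$.*

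**Remarks:**

1. The only condition on the error probabilities is $\alpha+\beta<1$. At sample sizes of smaller order than these rates, no valid family can guarantee power that exceeds its level by a fixed amount.
2. The lower bound in Theorem 1 uses validity only when $P$ is a finite mixture of Gaussians with covariance $I_d/2$.
3. The means are unrestricted in all three theorems. The $\sqrt d$ lower bounds also use covariance matrices whose condition numbers grow with $d$.

### 2.3 The Three Versions of RIFT

It is instructive to compare Theorem 1 with the three proposals of CBW. Let $Q_j=N(\mu_j,I_d)$ and $r=\|\mu_1-\mu_0\|$.

**Kullback–Leibler.** The function $\log(q_1/q_0)$ is affine. Moving an arbitrarily small mass of $Q_1$ far enough away therefore produces a null distribution, and no finite $n$ suffices. This is the argument of Bahadur and Savage (1956).

**$\ell_2$.** Here the null is $\mathbb E_P(q_1-q_0)\le0$. Let $P$ put mass $\omega=2^{-d/2}$ at $\mu_0$ and otherwise follow $Q_1$. Then
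$$\mathbb E_P(q_1-q_0)=(1-\omega)(4\pi)^{-d/2}(1-e^{-r^2/4})-\omega(2\pi)^{-d/2}(1-e^{-r^2/2})<0.$$
Since ${\rm TV}(P^n,Q_1^n)\le n\omega$, this criterion needs $n\ge(1-\alpha-\beta)2^{d/2}$.

**Median.** The sign test is powerful with a sample size that does not depend on $d$. This is consistent with Theorem 1 because its null hypothesis is defined pair by pair and need not come from a ranking. The next section shows that, for large $d$, any powerful test with such a sample size must produce cycles.

## 3 Cycles of Significant Improvements

Let $s=(1-\alpha-\beta)/8$. Call a family *nearly powerful* if, on separated pairs,
$${\rm Rej}(Q_1;Q_0,Q_1)\ge1-\beta-s=\alpha+7s.$$
A *hard cycle* for sample size $n$ consists of an even integer $K$, a random distribution $P$, and random candidates $Q_0,\dots,Q_K$ with $Q_K=Q_0$. We require that, for every $t<K$ and every nearly powerful family,
$$\mathbb P\Big(Q_{t+1},Q_t\text{ are not separated, or }{\rm Rej}(P;Q_{t+1},Q_t)\le\alpha\Big)<\frac1K. \tag{2}$$

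If a hard cycle exists, then no criterion has a valid and powerful family. Indeed, by the union bound some realization has ${\rm Rej}(P;Q_{t+1},Q_t)>\alpha$ for all $t$. Validity would then give
$$D(P,Q_0)<D(P,Q_1)<\dots<D(P,Q_K)=D(P,Q_0).$$

### 3.1 Identity Covariance

Let $k=\lceil n/s\rceil$, $m=\lfloor d/(k^2\delta^2)\rfloor$ and $N=km$. Draw $Z_1,\dots,Z_N$ independently from $N(0,I_d/2)$, and let $\bar Z$ be their mean. Independently draw $\theta\sim N(0,\lambda^2I_d)$ with $\lambda$ large. Define
$$P=\frac1N\sum_{i=1}^NN\big(\theta+Z_i-\bar Z,\ I_d/2\big),\qquad \mu_t=\theta-\bar Z+\frac2N\sum_{i\le tm}Z_i,\quad 0\le t\le k. \tag{3}$$
This path runs from $\theta-\bar Z$ to its reflection $\theta+\bar Z$.

The vectors $Z_i'=Z_i-2\bar Z$ have the same joint law as the $Z_i$ and give the same $P$. Their path $\mu_t'$ runs from $\theta+\bar Z$ back to $\theta-\bar Z$. We put $\mu_{k+t}=\mu_t'$, $Q_t=N(\mu_t,I_d)$ and $K=2k$.

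**Lemma 1.** *There is $c_0=c_0(\alpha,\beta)>0$ such that, if $\delta\ge1$ and $n^{7/2}\delta^4\le c_0d$, this is a hard cycle for all large $\lambda$.*

This gives the lower bound in Theorem 1 for $\delta\ge1$. For $\delta_0\le\delta<1$, use $n_{\rm loc}(d,\delta)\ge n_{\rm loc}(d,1)$.

**Remark:** The exponent can be understood as follows. Each step uses a fraction $1/k$ of the mixture components, which the sample is unlikely to meet. Components used in earlier steps have gained about $k\delta^2$ in log-likelihood over the others. This leaves a trace in the row averages of the matrix $\langle X_i-\mu_t,X_j-\mu_t\rangle$, $i\ne j$. There are $n$ such averages, each with noise variance about $d/n$. The trace is therefore invisible while $k^2\delta^4\ll d/n^{3/2}$, and $k$ is of order $n$.

### 3.2 General Covariance

Let $p=\lfloor d/2\rfloor$. For a $p\times p$ matrix $B$, let $Q_B$ be the law of $(u,Bu+e)$, where $u$ and $e$ are independent $N(0,I_p)$ vectors. If $d$ is odd, we append an independent $N(0,1)$ coordinate to every distribution and integrate it out of the tests. With $V=B'-B$,
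$$1-H^2(Q_B,Q_{B'})=\mathbb E\,e^{-\|Vu\|^2/8}=\det(I+V^TV/4)^{-1/2}\le(1+\|V\|_F^2/4)^{-1/2}.$$
So we can fix $\delta=\delta(\epsilon)\ge1$ such that $\|V\|_F\ge\delta$ implies $H^2\ge\epsilon$. Within this subfamily, we call a pair separated when $\|V\|_F\ge\delta$.

Let $K=k=2\lfloor\sqrt p/(6\delta^2)\rfloor$ and $\sigma=\delta/p$. Each support point of $P$ will carry a label that controls how well the current candidate fits it. The label usually falls by one at each step and occasionally jumps.

**Lemma 2.** *For large $p$, there are a random vector $\zeta\in\mathbb R^p$ and random labels $a_0,\dots,a_k$ with $a_k=a_0$ such that, for each $t<k$:*

1. *$a_t$ is uniform on $\{-k,\dots,k\}$;*
2. *given $a_t$, we have $\zeta\sim N\big(0,(\tfrac12+2\sigma^2p\,a_t)I_p\big)$;*
3. *$\mathbb P(a_{t+1}\ne a_t-1)\le3/k$.*

Take independent copies $(\zeta_i,a_{i0},\dots,a_{ik})$ for $i=1,\dots,p$. Independently draw vectors $u_i\sim N(0,I_p)$ and $z_i\sim N(0,I_p/2)$. Also draw $p\times p$ matrices $\xi_0,\dots,\xi_{k-1}$ with independent $N(0,\sigma^2)$ entries, and a matrix $\theta$ with independent $N(0,\lambda^2)$ entries. Put $\xi_k=\xi_0$. Let $P$ be uniform on the $p$ points $(u_i,\ \theta u_i+z_i+\zeta_i)$, and let
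$$Q_t=Q_{\theta+\Delta_t},\qquad \Delta_t=\xi_t+2\sigma^2\sum_{i=1}^pa_{it}\,z_iu_i^T. \tag{4}$$

**Lemma 3.** *There is $c_0=c_0(\alpha,\beta,\delta)>0$ such that, if $n\le c_0\sqrt p$, this is a hard cycle for all large $\lambda$.*

This gives the lower bound in Theorem 2.

### 3.3 Mixtures

*Proof of Theorem 3.* Use either construction, with a fixed $\delta$ so large that separated pairs have $H^2\ge(1+\epsilon)/2$. Let $Q^\omega$ be the equal mixture of the two shifts of $Q$ by $\pm\omega$ along one coordinate. For $Q_B$, use a coordinate of $Bu+e$. Then ${\rm TV}(Q^\omega,Q)\le\omega$. Also $Q^\omega$ is not Gaussian, because its characteristic function has zeros.

Since $H$ is a metric and $H^2\le{\rm TV}$, we can choose $\omega\le s/n$ so small that replacing either member of a separated pair by its mixture leaves $H^2\ge\epsilon$. The families $\phi_{Q_0^\omega,Q_1}$ and $\phi_{Q_0,Q_1^\omega}$, indexed by $(Q_0,Q_1)$, are then nearly powerful. Apply (2) to the first family for even $t$ and to the second for odd $t$. As before, some $P$ makes $D$ strictly increasing around the cycle $Q_0,Q_1^\omega,Q_2,\dots,Q_{K-1}^\omega,Q_0$, which is impossible. $\square$

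## 4 Tests That Attain the Bounds

Both tests have two parts. A *screening check* looks for gross disagreement between $Q_1$ and the data. A *comparison check* looks for a gain in clipped log-likelihood. We reject $H_0$ when both checks pass. They may use the same observations: for validity it is enough that, under each null distribution, one of them passes with probability at most $\alpha$.

### 4.1 The Comparison Check

Fix $\eta\in(0,1)$ and $R\ge b\ge2$. For positive densities $q_0$ and $q_1$, let
$$h=\log(q_1/q_0),\qquad g=\min\{1,\ \max\{h,-2R\}/b\},\qquad \kappa=2\log(1/\alpha)/\eta.$$
The check passes if
$$\prod_{i=1}^n\Big(1+\frac\kappa n\big(g(X_i)-\eta\big)\Big)\ge\frac1\alpha.$$

**Lemma 4.** *There is $C=C(\alpha,\beta,\eta)$ such that the following hold for $n\ge CR/b$.*

1. *Suppose that some function $f$ satisfies $P(|f|>R-b)\le\eta$ and $\mathbb E_P\,{\rm clip}_R(f+h)\le\mathbb E_P\,{\rm clip}_R(f)$. Then under $P$ the check passes with probability at most $\alpha$.*
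2. *Suppose that $1-\int q_0^{1/b}q_1^{1-1/b}\ge2\eta$. Then under $Q_1$ the check passes with probability at least $1-\beta/2$.*

The sample size is proportional to the clipping radius $R$. The purpose of screening is to make a small radius usable.

### 4.2 General Covariance

Let $\ell_Q=-\log q$, and set $\eta=\epsilon/4$, $b=2$, $w=\sqrt{2d/\eta}$ and $R=3w+3$. Our criterion is the Huber location of the log-loss:
$$D(P,Q)=\max\big\{y:\ \mathbb E_P\,{\rm clip}_R(\ell_Q-y)=0\big\}.$$
It is well defined because the expectation is continuous and nonincreasing in $y$, with limits $R$ and $-R$. Write $\bar\ell=\mathbb E_{Q_1}\ell_{Q_1}$ and $O=\{|\ell_{Q_1}-\bar\ell|>w\}$. The screening check passes if at most $n\eta/2$ observations lie in $O$.

*Proof of the upper bound in Theorem 2.* Take $n\ge C\sqrt d$ with $C$ large. Under $Q_1$, the variable $\ell_{Q_1}$ is a constant plus $\chi^2_d/2$, so Chebyshev's inequality gives $Q_1(O)\le\eta/4$. By Hoeffding's inequality, screening passes with probability at least $1-\beta/2$. Together with part 2 of Lemma 4, this shows that the family is powerful.

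Now let $P$ satisfy (1). If $P(O)>\eta$, screening passes with probability at most $\alpha$, again by Hoeffding's inequality. Suppose instead that $P(O)\le\eta\le1/4$, and let $y=D(P,Q_1)$.

If $y>\bar\ell+w+R/3$, then ${\rm clip}_R(\ell_{Q_1}-y)<-R/3$ with probability at least $3/4$. Its mean would be negative, contradicting the definition of $y$. The symmetric argument gives $|y-\bar\ell|\le w+R/3$. Thus $f=\ell_{Q_1}-y$ satisfies $|f|\le2w+R/3=R-b$ outside $O$. Since $D(P,Q_0)\le y$,
$$\mathbb E_P\,{\rm clip}_R(f+h)=\mathbb E_P\,{\rm clip}_R(\ell_{Q_0}-y)\le0=\mathbb E_P\,{\rm clip}_R(f).$$
Part 1 of Lemma 4 gives validity. $\square$

### 4.3 Identity Covariance

To get below $\sqrt d$, we screen for the row effect described after Lemma 1. Let
$$b=\max\{2,\delta^2\},\qquad \eta=\tfrac12\big(1-e^{-\delta_0^2/8}\big),\qquad \rho=8\sqrt d/\eta,$$
and define
$$\Psi_\mu(x,y)={\rm clip}_1\big(\langle x-\mu,y-\mu\rangle/\rho\big),\qquad r_\mu(x)=\mathbb E_{Y\sim P}\,\Psi_\mu(x,Y).$$
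We use $n=3m$ observations. For a constant $C_2$, call $\mu$ *plausible* for $P$ if
$$(P\otimes P)\big(|\Psi_\mu|>1/2\big)\le\eta^2/4\qquad\text{and}\qquad\mathbb E_P|r_\mu|\le C_2m^{-3/4}. \tag{5}$$

Divide the sample into three groups $(X_i)$, $(Y_j)$ and $(Y_j')$, each of size $m$. Let $\psi(y)=(\Psi_\mu(X_i,y))_{i\le m}\in\mathbb R^m$, and compute
$$T_1=\frac1m\sum_j\mathbb I\{|\Psi_\mu(Y_j,Y_j')|>1/2\},\qquad T_2=\frac1{m^2}\sum_j\langle\psi(Y_j),\psi(Y_j')\rangle^2,\qquad T_3=\frac1{m^3}\sum_{j,l}\langle\psi(Y_j),\psi(Y_l')\rangle.$$
The screening check for $\mu$ passes if $T_1\le\eta^2/8$, $T_2\le C_1$ and $T_3\le C_1m^{-3/2}$.

**Lemma 5.** *There are constants $C_1,C_2,m_0$, depending only on $\alpha,\beta,\eta$, such that the following hold for $m_0\le m\le d$. Under $N(\mu,I_d)$ the check passes with probability at least $1-\beta/2$. Under any $P$ for which $\mu$ is not plausible, it passes with probability at most $\alpha$.*

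The next lemma says that two plausible means assign similar log-likelihoods to most of the population. Let $\ell_\mu(x)=\|x-\mu\|^2/2$ and $w=4C_2\rho\,m^{-3/4}/\eta^2$. We increase $m_0$ so that $w\le\rho/4$.

**Lemma 6.** *If $\mu$ and $\mu^*$ are both plausible for $P$, then $P(|\ell_\mu-\ell_{\mu^*}|>w)\le\eta$.*

For each $P$, choose a plausible point $\mu^*(P)$, taking $\mu^*(P)=0$ if there is none. With $R=w+b$, our criterion is
$$D\big(P,N(\mu,I_d)\big)=\mathbb E_P\,{\rm clip}_R\big(\ell_\mu-\ell_{\mu^*(P)}\big).$$
The test screens $\mu_1$ and applies the comparison check. It does not need to know $\mu^*(P)$.

*Proof of the upper bound in Theorem 1.* Take $m=\lceil C'\{1+(d/\delta^4)^{2/7}\}\rceil$. We have
$$R/b\le1+C\sqrt d\,\delta^{-2}m^{-3/4}\le1+C(C')^{-7/4}m,$$
so Lemma 4 applies and $m\ge m_0$ once $C'$ is large. If $m>d$, then $d$ is bounded by a constant and the result follows from Section 4.2. So assume $m\le d$.

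For a separated pair,
$$\int q_0^{1/b}q_1^{1-1/b}=\exp\Big\{-\frac1{2b}\Big(1-\frac1b\Big)\|\mu_1-\mu_0\|^2\Big\}\le e^{-\delta^2/(4b)}\le1-2\eta.$$
By Lemmas 4 and 5, the family is powerful.

Now let $P$ satisfy (1). If $\mu_1$ is not plausible, Lemma 5 bounds the rejection probability by $\alpha$. If it is plausible, put $f=\ell_{\mu_1}-\ell_{\mu^*(P)}$, so that $f+h=\ell_{\mu_0}-\ell_{\mu^*(P)}$. Lemma 6 and (1) give the two hypotheses of part 1 of Lemma 4, and validity follows. $\square$

## 5 Conclusion

We determined, up to constants, the held-out sample size needed for an assumption-free test of relative fit between two Gaussians whose separation is bounded below. Changing the criterion can help a great deal: for identity covariance it reduces the exponential requirement of the $\ell_2$ distance to $d^{2/7}$. No criterion removes the dependence on dimension.

Several questions remain open. We have not found the rate when the separation tends to zero. For covariances with eigenvalues in a fixed interval around one, our results place the answer between $d^{2/7}$ and $\sqrt d$. For mixtures we have only lower bounds. Finally, our bounds concern guarantees that hold for every pair of fitted models. They do not rule out tests whose level is controlled only on average over a specific fitting procedure.

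## References

Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 23.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bounliphone, W., Belilovsky, E., Blaschko, M. B., Antonoglou, I., and Gretton, A. (2016). A test of relative similarity for model selection in generative models. *ICLR*.

Chakravarti, P., Balakrishnan, S., and Wasserman, L. (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

Clarke, K. A. (2007). A simple distribution-free test for nonnested model selection. *Political Analysis*, 15.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

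Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics*, 21.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

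Müller, M. M., Luo, Y., and Barber, R. F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.

Park, B., Balakrishnan, S., and Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, 57.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86.

## Appendix A: Proofs of the Lower Bounds

### A.1 Preliminaries

**The random base point.** In both constructions the parameter of $Q_t$ has the form $\theta+\Delta(W)$, where $W$ collects all the other randomness and is independent of $\theta$. The total variation distance between the laws of $(\theta+\Delta(W),W)$ and $(\theta,W)$ is at most $\mathbb E\|\Delta(W)\|/\lambda$. Choose $\lambda$ so that this is at most $1/(4K)$ for every $t$.

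The event in (2) is a function of $W$ and the parameter of $Q_t$. It therefore suffices to bound its probability by $1/(2K)$ when that parameter is an arbitrary constant and $W$ has its original law.

**Gaussian second moments.** For distributions $\nu,\nu_0$ and an event $\mathcal E$, the Cauchy–Schwarz inequality gives
$${\rm TV}(\nu,\nu_0)\le\tfrac12\sqrt{\chi^2(\nu,\nu_0)},\qquad \nu(\mathcal E)^2\le\{1+\chi^2(\nu,\nu_0)\}\,\nu_0(\mathcal E). \tag{6}$$
For a symmetric $M\times M$ matrix $A$, let $\mathcal N_A$ be the law of $p$ independent $N(0,I_M-A)$ vectors.

**Lemma 7.**

1. *If $\|A\|_F\le1/2$, then $1+\chi^2(\mathcal N_A,\mathcal N_0)\le\exp(p\|A\|_F^2)$.*
2. *Let $M\le p$, let $\Gamma$ be a symmetric $M\times M$ matrix, and suppose that*
$$x:=p\sqrt M\,\max_i\sum_j\Gamma_{ij}^2\le\frac1{16}.$$
*Let $a_1,\dots,a_M\in[-1,1]$ be independent with mean zero, and put $A(a)_{ij}=(a_i+a_j)\Gamma_{ij}$. Then $\|A(a)\|_F\le1/2$ and $1+\chi^2(\mathbb E\,\mathcal N_{A(a)},\mathcal N_0)\le e^{12x^2}$.*

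*Proof.* For $\|A\|_F,\|A'\|_F\le1/2$, Gaussian integration and the series for $\log\det$ give
$$\int\frac{d\mathcal N_A\,d\mathcal N_{A'}}{d\mathcal N_0}=\det(I-AA')^{-p/2}\le\exp\Big\{\frac p2\,{\rm tr}(AA')+\frac p2\|A\|_F^2\|A'\|_F^2\Big\}.$$
Taking $A'=A$ proves part 1.

For part 2, let $A=A(a)$ and $A'=A(a')$, where $a'$ is an independent copy of $a$. We have $\|A\|_F^2\le4\|\Gamma\|_F^2\le4x\sqrt M/p\le1/4$. So the second term in the exponent is at most $8x^2M/p\le8x^2$. The first term equals $a^T\Lambda a'$, where
$$\Lambda_{ij}=p\Big(\Gamma_{ij}^2+\mathbb I\{i=j\}\sum_l\Gamma_{il}^2\Big).$$
Each row of $\Lambda$ is nonnegative and sums to at most $2x/\sqrt M$, so $\|\Lambda\|_F\le2x$. Let $\gamma\sim N(0,I_M)$. Two applications of Hoeffding's lemma give
$$\mathbb E\,e^{a^T\Lambda a'}\le\mathbb E\,e^{\|\Lambda a'\|^2/2}=\mathbb E\,e^{\gamma^T\Lambda a'}\le\mathbb E\,e^{\|\Lambda\gamma\|^2/2}=\det(I-\Lambda^2)^{-1/2}\le e^{4x^2}.\qquad\square$$

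### A.2 Proof of Lemma 1

We have $n\le k\le2n/s$. For small $c_0$, it follows that $m\ge1$ and $d/(2k\delta^2)\le N\le d/(k\delta^2)$. Hence
$$\frac kd\le\frac{2c_0}s,\qquad\frac{nk}N\le\frac{8c_0}{s^2},\qquad\frac{d\,n^{3/2}}{N^2}\le\frac{16c_0}{s^2}. \tag{7}$$
The triples $(P,\mu_t,\mu_{t+1})$ and $(P,\mu_{k+t},\mu_{k+t+1})$ have the same law, so we may assume $t<k$. By Section A.1, we may treat $\mu_t=\mu$ as a constant.

**Step 1: The step is independent of most components.** Let $J=\{tm+1,\dots,(t+1)m\}$. The component means of $P$ are $\mu+Y_i$, and $\mu_{t+1}=\mu+V$, where
$$Y_i=Z_i-\frac2N\sum_{l\le tm}Z_l,\qquad V=\frac2N\sum_{l\in J}Z_l.$$
The vector $V$ is independent of $(Z_i)_{i\notin J}$, and hence of $(Y_i)_{i\notin J}$. Its coordinates have variance $2/(Nk)\ge2\delta^2/d$. By Chebyshev's inequality and (7),
$$\mathbb P(\|V\|<\delta)\le\mathbb P(\chi^2_d<d/2)\le8/d\le1/(4K).$$
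We now condition on a value of $V$ with $\|V\|\ge\delta$. This fixes the test $\phi=\phi_{Q_{t+1},Q_t}$.

**Step 2: The average rejection probability.** A sample from $P$ can be written as $X_j=\mu+Y_{I_j}+\varepsilon_j$, with independent uniform indices $I_j$ and independent $\varepsilon_j\sim N(0,I_d/2)$. Let $\mathcal G$ be the event that the indices are distinct and lie outside $J$. By (7), $\mathbb P(\mathcal G^c)\le n/k+n^2/N\le2s$. Define
$$F=\mathbb E\big[\phi(X_1,\dots,X_n)\,\mathbb I_{\mathcal G}\ \big|\ (Z_i)_{i\notin J}\big]\le{\rm Rej}(P;Q_{t+1},Q_t).$$

Put $a_j=\mathbb I\{I_j\le tm\}-t/k$. Given indices in $\mathcal G$, the $d$ coordinates of $(X_j-\mu)_{j\le n}$ are independent centered Gaussian vectors in $\mathbb R^n$. Their covariance has entries
$$\mathbb I\{j=l\}-\frac{\mathbb I\{I_j\le tm\}+\mathbb I\{I_l\le tm\}}N+\frac{2tm}{N^2}=\mathbb I\{j=l\}-\frac{a_j+a_l}N.$$
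This is the law $\mathcal N_{A(a)}$ of Lemma 7 with $M=n$, $p=d$ and $\Gamma_{ij}=1/N$, for which $x=d\,n^{3/2}/N^2$.

Without conditioning on $\mathcal G$, the $a_j$ are independent with mean zero. By Lemma 7, (6) and (7), we get ${\rm TV}(\mathbb E\,\mathcal N_{A(a)},\mathcal N_0)\le s$ for small $c_0$. Under $\mathcal N_0$ the sample comes from $Q_t$, so $\phi$ has mean at least $\alpha+7s$. Therefore
$$\mathbb EF\ge\alpha+7s-s-\mathbb P(\mathcal G^c)\ge\alpha+4s.$$

**Step 3: Concentration.** The total variation distance between $N(y,I/2)$ and $N(y',I/2)$ is at most $\|y-y'\|$. Regarding $F$ as a function of $Y=(Y_i)_{i\notin J}$, we obtain
$$|F(Y)-F(Y')|\le\mathbb E\Big[\mathbb I_{\mathcal G}\Big(\sum_j\|Y_{I_j}-Y'_{I_j}\|^2\Big)^{1/2}\Big]\le\sqrt{n/N}\,\|Y-Y'\|_F.$$
The linear map from $(Z_i)_{i\notin J}$ to $Y$ has operator norm at most $3$.

By the Gaussian Poincaré inequality, a $1$-Lipschitz function of independent $N(0,v)$ variables has variance at most $v$ (Boucheron et al. 2013). Thus ${\rm Var}(F)\le9n/(2N)$. By (7), for small $c_0$,
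$$\mathbb P(F\le\alpha)\le\frac{9n}{32s^2N}\le\frac1{4K}.$$
Together with Step 1, this gives the required bound $1/(2K)$. $\square$

### A.3 Proof of Lemma 2

For $|a|\le k$, let $f_a$ be the density of $N(0,v_aI_p)$, where $v_a=\frac12+2\delta^2a/p$. For large $p$ we have $v_a\ge1/4$, so $1\le v_a/v_{a-1}\le1+8\delta^2/p$. The Kullback–Leibler divergence of $f_a$ from $f_{a-1}$ is therefore at most $\frac p4(8\delta^2/p)^2=16\delta^4/p$. By Pinsker's inequality,
$${\rm TV}(f_a,f_{a-1})\le3\delta^2/\sqrt p\le1/k.$$

Draw $\zeta$ from the equal mixture of the $f_a$. Let $w_\zeta(a)$ be the posterior probability of component $a$, with $w_\zeta(-k-1)=0$. Given $\zeta$, a maximal coupling provides a pair $(b,b')$ whose marginals both equal $w_\zeta$ and for which
$$\mathbb P(b'\ne b-1\mid\zeta)=\sum_{a=-k}^k\big(w_\zeta(a)-w_\zeta(a-1)\big)_+.$$
Averaging over $\zeta$ gives
$$\mathbb P(b'\ne b-1)=\frac1{2k+1}\Big(1+\sum_{a>-k}{\rm TV}(f_a,f_{a-1})\Big)\le\frac2k.$$

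Given $\zeta$, let $b_0,\dots,b_{k-1}$ be the stationary Markov chain whose consecutive pairs have the law of $(b,b')$. Let $\tau$ be independent and uniform on $\{0,\dots,k-1\}$, and set $a_t=b_{(t+\tau)\bmod k}$. Given $\zeta$, each $a_t$ has law $w_\zeta$, which proves parts 1 and 2. At any given step the index wraps around with probability $1/k$, which proves part 3. $\square$

### A.4 Proof of Lemma 3

Constants in this proof depend only on $\alpha,\beta,\delta$, and not on $c_0$. Since $1\le n\le c_0\sqrt p$, a small $c_0$ forces $p$ to be large. All limits are as $p\to\infty$, uniformly in $n\le c_0\sqrt p$.

Fix $t$. By Section A.1, we treat $\theta+\Delta_t=B$ as a constant. The support points of $P$, which we call atoms, are then $(u_i,Bu_i+e_i)$. The test is $\phi=\phi_{Q_{B+V},Q_B}$. Here
$$e_i=z_i+\zeta_i-\Delta_tu_i,\qquad V=\Delta_{t+1}-\Delta_t.$$
It suffices to show that the event in (2) has probability $o(1/k)$.

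Given everything except the $\xi$'s, the variable $\|V\|_F^2/(2\sigma^2)$ is noncentral $\chi^2_{p^2}$. Hence
$$\mathbb P(\|V\|_F<\delta)\le\mathbb P(\chi^2_{p^2}<p^2/2)\le8/p^2.$$
Write $a_i=a_{it}$ and $\dot a_i=a_{i,t+1}-a_{it}$. Let $J=\{i:\dot a_i\ne-1\}$ be the set of atoms whose labels jump. By Lemma 2 and the Chernoff bound, $\mathbb P(|J|>6p/k)\le e^{-p/k}$. Both probabilities are $o(1/k)$. For the rest of the proof we condition on a set $J$ with $|J|\le6p/k$.

**Step 1: Reduction to a few blocks.** Let $T$ be the average of $\phi$ over ordered $n$-tuples of distinct atoms outside $J$. For small $c_0$,
$${\rm Rej}(P;Q_{t+1},Q_t)\ge T-6n/k-n^2/p\ge T-s.$$
Let $L=\lceil\log^2p\rceil$ and $M=nL$. Let $S$ consist of the first $M$ indices outside $J$, divided into $L$ blocks of size $n$. Let $T_S$ be the average of $\phi$ over these blocks.

The atoms outside $J$ are exchangeable, and permuting them changes neither $V$ nor $T$. Hence $\mathbb E[T_S\mid V,T]=T$. On the event $T\le\alpha+s$, Markov's inequality gives
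$$\mathbb P(T_S\le\alpha+2s\mid V,T)\ge\frac s{\alpha+2s}\ge s.$$
It is therefore enough to prove that $\mathbb P(\mathcal E)=o(1/k)$, where
$$\mathcal E=\{\|V\|_F\ge\delta,\ T_S\le\alpha+2s\}.$$
This event depends only on $V$ and $(u_i,e_i)_{i\in S}$.

**Step 2: A regular design.** Let $U$ be the matrix with rows $u_i^T$. Put $G=UU^T$ and $G^\circ=G-pI$, and let $\Pi$ be the projection onto the span of $\{u_l:l\in J\}$. Let $\mathcal U$ be the event that
$$\|U\|_{\rm op}\le3\sqrt p,\qquad\max_{i,j}|G^\circ_{ij}|\le\sqrt p\,\log p,\qquad\sum_{i\in S}\|\Pi u_i\|^2\le12Mp/k.$$

The first condition fails with probability at most $e^{-p/2}$ (Davidson and Szarek 2001). By Bernstein's inequality, the second fails with probability at most $2p^2e^{-c\log^2p}$. The sum in the third is $\chi^2$ with at most $6Mp/k$ degrees of freedom, so by Chebyshev's inequality that condition fails with probability at most $k/(3Mp)$. Since $k^2\le p$ and $M\to\infty$, we have $\mathbb P(\mathcal U^c)=o(1/k)$.

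**Step 3: Restoring Gaussianity.** For $i\in S$, the pair $(\zeta_i,a_i)$ has been conditioned on the absence of a jump. Its density with respect to the unconditioned law is at most $(1-3/k)^{-1}$. Let $\mathbb P'$ be the law under which these $M$ pairs have their unconditioned distribution, with $\dot a_i=-1$ and everything else unchanged. Then
$$\mathbb P(\mathcal E\cap\mathcal U)\le e^{6M/k}\,\mathbb P'(\mathcal E\cap\mathcal U). \tag{8}$$

Under $\mathbb P'$, condition on a design $U$ satisfying $\mathcal U$ and on all the $a_l$ and $\dot a_l$. For each $r\le p$, collect the $r$th coordinates of $(e_i)_{i\in S}$ and the $r$th row of $V$. This gives $p$ independent centered Gaussian vectors in $\mathbb R^M\times\mathbb R^p$. Suppressing $r$, their entries are
$$e_i=z_i+\zeta_i-\langle\xi_t,u_i\rangle-2\sigma^2\sum_la_lz_lG_{li},\qquad V=\xi_{t+1}-\xi_t+2\sigma^2\sum_l\dot a_lz_lu_l.$$
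Using ${\rm Var}(z_l)=\frac12$ and ${\rm Var}(\zeta_i)=\frac12+2\sigma^2pa_i$, we find for $i,j\in S$ that
$$
\begin{aligned}
{\rm Cov}(e_i,e_j)&=\mathbb I\{i=j\}-\sigma^2(a_i+a_j)G^\circ_{ij}+\sigma^2G_{ij}+2\sigma^4\sum_la_l^2G_{il}G_{lj},\\
{\rm Cov}(V,e_i)&=\sigma^2(1+\dot a_i)u_i-2\sigma^4\sum_la_l\dot a_lG_{li}u_l,\\
{\rm Cov}(V)&=2\sigma^2I+2\sigma^4\sum_l\dot a_l^2u_lu_l^T.
\end{aligned}
$$
The first term of ${\rm Cov}(V,e_i)$ vanishes because $\dot a_i=-1$. This cancellation is the reason the labels drift downward.

The joint covariance is thus
$$\Sigma=\Sigma_0+\begin{pmatrix}E_1&E_2^T\\E_2&E_3\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}I-A&0\\0&\Omega\end{pmatrix},$$
where
$$A_{ij}=\sigma^2(a_i+a_j)G^\circ_{ij},\qquad\Omega=2\sigma^2I+2\sigma^4\sum_{l\notin S}\dot a_l^2u_lu_l^T,$$
and
$$E_1=\big(\sigma^2G+2\sigma^4G\,{\rm diag}(a_l^2)\,G\big)_{SS},\qquad E_2=-2\sigma^4U^T{\rm diag}(a_l\dot a_l)\,G_{\cdot S},\qquad E_3=2\sigma^4\sum_{l\in S}u_lu_l^T.$$

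**Step 4: Bounding the errors.** The matrix $A$ has the form in part 2 of Lemma 7, with variables $a_i/k$ and $\Gamma=\sigma^2kG^\circ_{SS}$. Since $\delta^4k^2\le p$ and $M\le\sqrt p\,\lceil\log^2p\rceil$, on $\mathcal U$ we have
$$x\le p\sqrt M\cdot\sigma^4k^2Mp\log^2p\le M^{3/2}(\log^2p)/p\to0. \tag{9}$$
In particular, $I-A\succeq I/2$. Also $\Omega\succeq2\sigma^2I$. So the matrix $E=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$ satisfies
$$\|E\|_F^2\le4\|E_1\|_F^2+2\sigma^{-2}\|E_2\|_F^2+\tfrac14\sigma^{-4}\|E_3\|_F^2.$$

Because $\|G\|_{\rm op}\le9p$, both $E_1$ and $\sigma^{-2}E_3$ have operator norm at most $C/p$. Both have rank at most $M$, so together they contribute at most $CM/p^2$.

For $E_2$, we have $a_l^2\dot a_l^2\le k^2$ outside $J$ and $a_l^2\dot a_l^2\le4k^4$ on $J$. Moreover, $\sum_lG_{li}^2\le81p^2$ and $\sum_{l\in J}G_{li}^2\le9p\|\Pi u_i\|^2$. Hence
$$\|E_2\|_F^2\le4\sigma^8\cdot9p\,\big(81k^2Mp^2+432k^3Mp^2\big).$$
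It follows that $\sigma^{-2}\|E_2\|_F^2\le Ck^3M/p^3\le CM/p^{3/2}$. Altogether,
$$\|E\|_F\to0\qquad\text{and}\qquad p\|E\|_F^2\le CM/\sqrt p. \tag{10}$$

**Step 5: Comparison with a correctly specified sample.** Let $\mathbb P''$ and $\mathbb P'''$ be obtained from $\mathbb P'$ by replacing the conditional covariance $\Sigma$ with $\Sigma_0$ and with ${\rm diag}(I,\Omega)$, respectively. By part 1 of Lemma 7, (6) and (10), on $\mathcal U$ we have
$$\mathbb P'(\mathcal E\mid U,a,\dot a)\le e^{CM/\sqrt p}\,\mathbb P''(\mathcal E\mid U,a,\dot a)^{1/2}.$$

The labels $(a_i)_{i\in S}$ are independent and uniform, and $\Omega$ does not depend on them. Average over them by Jensen's inequality, and then apply part 2 of Lemma 7 with (6) and (9). Finally, average over $U$ and the remaining labels, again by Jensen's inequality. This gives
$$\mathbb P'(\mathcal E\cap\mathcal U)\le2e^{CM/\sqrt p}\,\mathbb P'''(\mathcal E)^{1/4}.$$

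The matrix $\Omega$ does not depend on $(u_i)_{i\in S}$ either. So under $\mathbb P'''$, the atoms in $S$ are an i.i.d. sample from $Q_B$ and are independent of $V$. Given $V$ with $\|V\|_F\ge\delta$, the statistic $T_S$ averages $L$ independent variables in $[0,1]$, each with mean at least $\alpha+7s$. By Hoeffding's inequality, $\mathbb P'''(\mathcal E)\le e^{-50s^2L}$.

We combine this with (8), noting that $M/k$ and $M/\sqrt p$ are at most $Cc_0L$. For small $c_0$,
$$\mathbb P(\mathcal E\cap\mathcal U)\le2\exp\{(Cc_0-12s^2)L\}\le2e^{-s^2\log^2p}=o(1/k).$$
With Step 2, this completes the proof. $\square$

## Appendix B: Proofs for the Tests

### B.1 Proof of Lemma 4

We have $|g-\eta|\le3R/b$. So for $n\ge6\kappa R/b$, each $y_i=\kappa(g(X_i)-\eta)/n$ lies in $[-\frac12,\frac12]$.

For part 1, consider the difference ${\rm clip}_R(f+h)-{\rm clip}_R(f)$ in three cases.

- If $h<0$, it is at least $\max\{h,-2R\}=bg$.
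- If $h\ge0$ and $|f|\le R-b$, it is at least $\min\{h,b\}=bg$.
- If $h\ge0$ and $|f|>R-b$, it is at least $0\ge bg-b$.

Taking expectations gives $0\ge b(\mathbb E_Pg-\eta)$. The product $\prod_i(1+y_i)$ is therefore nonnegative with mean at most one, and Markov's inequality proves part 1.

For part 2, we have $g\ge\min\{1,h/b\}\ge1-e^{-h/b}$, so $\mathbb E_{Q_1}g\ge2\eta$. Since $\mathbb E_{Q_1}e^{-h}=1$, we have $Q_1(h\le-y)\le e^{-y}$. Hence $\mathbb E_{Q_1}g^2\le1+2/b^2\le2$, and also $\mathbb E_{Q_1}(g-\eta)^2\le2$.

It follows that $\sum_iy_i$ has mean at least $\kappa\eta$ and variance at most $2\kappa^2/n$, while $\sum_iy_i^2$ has mean at most $2\kappa^2/n$. By the inequalities of Chebyshev and Markov, with probability at least $1-C/n$,
$$\sum_i\log(1+y_i)\ge\sum_iy_i-\sum_iy_i^2\ge\kappa\eta/2=\log(1/\alpha).$$
Since $R/b\ge1$, taking the constant in the lemma large proves part 2. $\square$

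### B.2 Proof of Lemma 5

Condition on $X=(X_1,\dots,X_m)$ and define
$$\mathbf r=\mathbb E[\psi(Y)\mid X]=(r_\mu(X_i))_{i\le m},\qquad\Gamma=\mathbb E[\psi(Y)\psi(Y)^T\mid X],\qquad\gamma=\frac{\|\Gamma\|_F^2}m,\qquad\nu=\frac{\|\mathbf r\|^2}m.$$
The statistic $T_2$ is a sum of $m$ conditionally independent terms in $[0,1]$, each with mean $\|\Gamma\|_F^2/m^2$. So
$$\mathbb E[T_2\mid X]=\gamma,\qquad{\rm Var}(T_2\mid X)\le\gamma. \tag{11}$$

The quantity $mT_3$ is the inner product of two independent vectors, each with mean $\mathbf r$ and covariance $\Gamma_0/m$, where $\Gamma_0=\Gamma-\mathbf r\mathbf r^T$. Since $0\preceq\Gamma_0\preceq\Gamma$, we have $\|\Gamma_0\|_F\le\sqrt{m\gamma}$. Hence $\mathbb E[T_3\mid X]=\nu$ and
$${\rm Var}(T_3\mid X)=\frac{2\,\mathbf r^T\Gamma_0\mathbf r}{m^3}+\frac{\|\Gamma_0\|_F^2}{m^4}\le\frac{2\nu\sqrt\gamma}{m^{3/2}}+\frac\gamma{m^3}. \tag{12}$$

**When $P=N(\mu,I_d)$.** By symmetry, $r_\mu=0$. Gebelein's (1941) inequality states that the correlation between functions of two jointly normal variables is at most the absolute correlation of the variables. So $|\Gamma_{il}|$ is at most the absolute cosine of the angle between $X_i-\mu$ and $X_l-\mu$. For $i\ne l$ the squared cosine has mean $1/d$, and therefore $\mathbb E\gamma\le1+m/d\le2$.

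Take $C_1=16/\beta$. By (11) and (12), the conditions on $T_2$ and $T_3$ fail with total probability at most $2/C_1+2/C_1^2\le\beta/4$. By Chebyshev's inequality, $\mathbb ET_1\le4d/\rho^2=\eta^2/16$. So by Hoeffding's inequality, the condition on $T_1$ fails with probability at most $\beta/4$ when $m_0$ is large.

**When $\mu$ is not plausible.** If the first condition in (5) fails, then $\mathbb P(T_1\le\eta^2/8)\le\alpha$ for large $m_0$, by Hoeffding's inequality.

Suppose instead that $\bar r=\mathbb E_P|r_\mu|>C_2m^{-3/4}$. The average of the $|r_\mu(X_i)|$ has variance at most $\bar r/m$. It falls below $\bar r/2$ with probability at most $4/(m\bar r)\le4/C_2$, which is at most $\alpha/2$ for large $C_2$. Otherwise, by the Cauchy–Schwarz inequality,
$$y:=\nu m^{3/2}\ge C_2^2/4.$$

Fix such an $X$, and let $\gamma_0=\max\{2C_1,8/\alpha\}$. If $\gamma\ge\gamma_0$, then (11) gives
$$\mathbb P(T_2\le C_1\mid X)\le4/\gamma\le\alpha/2.$$
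If $\gamma<\gamma_0$ and $C_2$ is large enough, then $y\ge2C_1$ and (12) gives
$$\mathbb P\big(T_3\le C_1m^{-3/2}\mid X\big)\le\frac{4(2y\sqrt{\gamma_0}+\gamma_0)}{y^2}\le\frac\alpha2.$$
In total, the check passes with probability at most $\alpha$. $\square$

### B.3 Proof of Lemma 6

Let $f=\ell_\mu-\ell_{\mu^*}$. The identity $\langle x-\mu,y-\mu\rangle=\ell_\mu(x)+\ell_\mu(y)-\|x-y\|^2/2$ gives
$$\langle x-\mu,y-\mu\rangle=\langle x-\mu^*,y-\mu^*\rangle+f(x)+f(y).$$
Let $\chi(x)={\rm sign}(f(x))\,\mathbb I\{|f(x)|>w\}$. For independent $X,Y\sim P$, define
$$W=\big(\Psi_\mu(X,Y)-\Psi_{\mu^*}(X,Y)\big)\big(\chi(X)+\chi(Y)\big).$$
By symmetry and (5),
$$\mathbb EW=2\,\mathbb E\big[(r_\mu(X)-r_{\mu^*}(X))\,\chi(X)\big]\le4C_2m^{-3/4}. \tag{13}$$

Whenever $\chi(X)+\chi(Y)$ is nonzero, it has the same sign as $f(X)+f(Y)$. Since clipping is monotone, $W\ge0$. On the event that $\chi(X)=\chi(Y)\ne0$ and $|\Psi_{\mu^*}(X,Y)|\le1/2$, we have $W\ge4w/\rho$, because $2w/\rho\le1/2$.

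Suppose that $P(|f|>w)>\eta$. Then $\mathbb P(\chi(X)=\chi(Y)\ne0)>\eta^2/2$, so by (5) the event above has probability greater than $\eta^2/4$. Thus $\mathbb EW>\eta^2w/\rho=4C_2m^{-3/4}$, which contradicts (13). $\square$
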